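# The Exact Price of a Short Adaptive Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment should end quickly, and it should treat the population well. Qin and Russo (2024) showed that with Gaussian outcomes and a large population, experiment length and total regret can both be kept within a factor of two of their separate minima. We find the best possible factor, which we call the price, for every one-dimensional exponential family and for the model of all distributions on $[0,1]$. In an exponential family it is an explicit functional of the best arm's cumulant generating function. It is never below $4/3$, equals $4/3$ exactly when the variance is nondecreasing in the mean, and is finite exactly under a doubling condition, which Bernoulli outcomes violate. For arbitrary outcomes in $[0,1]$ the price always exceeds two, and it grows as $(\varepsilon\ln(1/\varepsilon))^{-2/3}$ when the best mean is $1-\varepsilon$.

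## 1 Introduction

Bandit theory gives two sharp answers to the question of how to allocate treatments. Lai and Robbins (1985) determined the least possible regret. Garivier and Kaufmann (2016) determined the least number of observations needed to identify the best arm. The two optimal allocations differ, so an experimenter who cares about both goals must compromise.

Qin and Russo (2024) study this compromise in a model where the experimenter may stop at any time and deploy one arm to the rest of the population. They characterize the Pareto frontier between length and regret on each instance, and they find the tradeoff to be mild. Their Proposition 2 makes this quantitative for Gaussian outcomes. If $L^*$ and $R^*$ are the least attainable normalized length and regret, then for every $\beta\in[1/3,1)$ one can attain

$$L\le \frac{L^*}{1-\beta},\qquad R\le \frac{R^*}{\beta}. \tag{1}$$

Their other main theorems extend to one-dimensional exponential families. This paper determines how far (1) can be improved, and for which outcome distributions any such guarantee exists.

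### 1.1 Contributions

1. **The sharp Gaussian guarantee.** For $\beta\ge1/2$, the length bound in (1) can be divided by $4\beta$ and by nothing larger. This lowers the simultaneous factor from $2$ to $4/3$. An explicit coin for top-two Thompson sampling attains it.

2. **An exact formula for exponential families.** Two arms are always the worst case, and a two-armed frontier is an envelope of lines read off the best arm's cumulant generating function. This classifies the families in which the tradeoff is bounded. The direction of optimization matters: the price is $4/3$ for maximizing a Poisson count and infinite for minimizing one.

3. **An exact formula without parametric assumptions.** For all distributions on $[0,1]$, we compute the price as a function of the best mean. The guarantee (1) fails at every value of that mean, and by a polynomial factor near the top of the range.

**Limitations.** As in Qin and Russo (2024), the population grows while the instance stays fixed. Our lower bounds cover every consistent policy. Outside the Gaussian case, the matching policies are consistent on all instances but tuned to the instance at hand, as the definition of the attainable region allows.

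## 2 Numerical teaser

The table lists consequences of our theorems. Here $\mu=1-\varepsilon$ is the best mean, and $\sim$ refers to $\varepsilon\to0$.

| Outcome model | Worst-case price |
|---|---|
| Gaussian, Poisson or exponential, maximized | $4/3$ |
| Bernoulli, $\mu\le 1/2$ | $4/3$ |
| Bernoulli, $\mu\to1$ | $\sim\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ |
| Inverse Gaussian, minimized | $2$ |
| Poisson or exponential, minimized | $\infty$ |
| All laws on $[0,1]$, $\mu=0.9$ | $>3.4$ |
| All laws on $[0,1]$, $\mu=0.99$ | $>8.3$ |
| All laws on $[0,1]$, $\mu\to1$ | $\sim(4/3)^{1/3}(\varepsilon\ln(1/\varepsilon))^{-2/3}$ |

For example, there are two laws on $[0,1]$ with best mean $0.99$ on which every consistent policy either runs more than eight times longer than necessary or incurs more than eight times the necessary regret.

## 3 Literature review

The closest result is (1), whose length bound rests on Russo (2020). One endpoint of our Gaussian curve is known: Garivier, Kaufmann and Lattimore (2016) showed that sampling two Gaussian arms equally and then committing doubles the regret. Yang, Tan and Jin (2024) use a two-armed Bernoulli example to show that the fastest policy can be far from regret-optimal. Such comparisons of the two extreme policies leave open whether an intermediate policy does well on both criteria, which is the question studied here.

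Degenne et al. (2019) analyze a family of algorithms that interpolates between the two goals. Zhang and Ying (2023) study the regret-optimal end of the frontier. Zhong, Cheung and Tan (2023) study a different tradeoff, between regret and error probability at a fixed budget.

Our starting point, Lemma 1, is a standard description of attainable performance in the tradition of Chernoff (1959). For exponential families it is essentially contained in Qin and Russo (2024). Its nonparametric ingredients appear in Burnetas and Katehakis (1996), Honda and Takemura (2010) and Jourdan et al. (2022). To our knowledge, the worst-case formulas derived from it are new.

## 4 Problem formulation

There are $n$ individuals and $k\ge2$ arms. Arm $i$ produces independent outcomes with law $\nu_i$ and mean $\theta_i$, and larger outcomes are better. A policy knows $n$. It assigns arms sequentially and observes the outcomes. At a time $\tau\le n$ of its choice, it deploys one arm to everyone who remains.

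The *length* of a policy is $\mathbb E[\tau]$. Its *regret* is the expected sum, over all $n$ individuals, of the gap between the best mean and the mean of the assigned arm.

An instance $\nu=(\nu_1,\dots,\nu_k)$ has a unique best arm. In the analysis we label it $1$ and write $\mu=\theta_1$ and $\Delta_j=\mu-\theta_j$.

### 4.1 Outcome distributions

The laws belong to a known model, of one of two kinds.

- *An exponential family.* The densities are $\exp(\eta y-\psi(\eta))$ with respect to a measure that is not a point mass. The parameter $\eta$ ranges over an open interval on which $\psi$ is finite. We index laws by their means.
- *The bounded model.* This consists of all laws on $[0,1]$. We study its instances with $\mu<1$.

### 4.2 The price of an instance

A policy is *consistent* if its length and regret are at most $n^{o(1)}$ on every instance. Let $\mathcal F_\nu$ be the closure of the set of pairs $(L,R)$ for which some consistent policy satisfies

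$$\limsup_{n\to\infty}\frac{\mathrm{Length}_\nu}{\ln n}\le L,\qquad \limsup_{n\to\infty}\frac{\mathrm{Regret}_\nu}{\ln n}\le R .$$

Let $L^*$ and $R^*$ be the infima of the two coordinates over $\mathcal F_\nu$.

**Definition 1 (Price).** A pair of ratios $(\ell,r)$ is *achievable* at $\nu$ if $(\ell L^*,rR^*)\in\mathcal F_\nu$. The *price* of $\nu$ is the least $P$ such that $(P,P)$ is achievable. We write $P(\mu)$ for the supremum of the price over all instances with best mean $\mu$ and any number of arms.

### 4.3 Two reductions

With infima taken over the model, define

$$A(u)=\inf\{\mathrm{KL}(\nu_1,\nu'):\operatorname{mean}(\nu')\le u\},\qquad B_j(u)=\inf\{\mathrm{KL}(\nu_j,\nu'):\operatorname{mean}(\nu')\ge u\}.$$

Both functions are continuous on $(\theta_j,\mu]$. The first decreases strictly to $A(\mu)=0$, and the second increases strictly from $B_j(\theta_j+)=0$. A *design* is a vector $N\in[0,\infty)^k$ with

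$$N_1A(u)+N_jB_j(u)\ge1\qquad\text{for all } j\ne1 \text{ and } u\in(\theta_j,\mu). \tag{2}$$

Its length is $\sum_iN_i$ and its regret is $\sum_j\Delta_jN_j$.

**Lemma 1 (Policies and designs).** *The set $\mathcal F_\nu$ is the closure of the set of $(L,R)$ such that some design has length at most $L$ and regret at most $R$. Moreover, $R^*=\sum_{j\neq1}\Delta_j/B_j(\mu)$.*

**Lemma 2 (Two arms are the worst case).** *If $(\ell,r)$ is achievable at each two-armed instance $(\nu_1,\nu_j)$, then it is achievable at $\nu$.*

## 5 Main results in the Gaussian setting

Let outcomes be Gaussian with a known common variance, which we scale to one.

**Theorem 1 (Sharp Gaussian frontier).** *A pair $(\ell,r)$ is achievable at every instance if and only if, for some $\beta\in[1/2,1)$,*

$$\ell\ge\frac1{4\beta(1-\beta)}\qquad\text{and}\qquad r\ge\frac1\beta. \tag{3}$$

*In particular $P(\mu)=4/3$, which corresponds to $\beta=3/4$.*

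The improvement over (1) requires an exploitation rate that adapts to the instance. Suppose the best arm always receives a fixed fraction $\beta$ of the observations. With two arms, the regret ratio is at least $1/\beta$. With $k-1$ gaps equal to $\Delta$, the length is at least $2(k-1)/((1-\beta)\Delta^2)$, while $L^*=2(1+\sqrt{k-1})^2/\Delta^2$. So (1) is tight for fixed rates. The following allocation adapts in the right way.

**Proposition 1 (An explicit allocation).** *Let $\beta\in[1/2,1)$ and $\gamma=\beta/(1-\beta)$. On every instance, the design determined by*

$$\frac1{N_1}+\frac1{N_j}=\frac{\Delta_j^2}{2}\quad(j\ne1),\qquad N_1^2=\gamma^2\sum_{j\ne1}N_j^2 \tag{4}$$

*has length at most $L^*/(4\beta(1-\beta))$ and regret at most $R^*/\beta$.*

Equations (4) are the information balance and exploitation rate conditions of Qin and Russo (2024) for artificial sampling costs: $1$ for the best arm and $\gamma^2$ for every other arm. These costs are bounded and locally constant, so their convergence results apply. With their stopping rule, tracking attains the length and regret of (4) on every instance. Their cost-aware top-two Thompson sampling does so on every instance with distinct means.

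For the factor $4/3$, take $\gamma^2=9$. The coin then chooses between the two candidate arms with probabilities inversely proportional to their sample counts, after dividing the count of the empirically best arm by nine.

## 6 Generalization to exponential families

Let $Y$ have mean $\mu$ and canonical parameter $\eta$. Define

$$\Lambda_\mu(s)=\ln\mathbb E\,e^{s(\mu-Y)}=\psi(\eta-s)-\psi(\eta)+s\mu,\qquad S_\mu=\Big\{\frac{\mathrm{KL}(\theta,\mu)}{\mu-\theta}:\theta<\mu\Big\}.$$

The quotient $\mathrm{KL}(\theta,\mu)/(\mu-\theta)$ is the average of $\eta(\mu)-\eta(u)$ over $u\in[\theta,\mu]$. Hence $S_\mu$ is an open interval with left endpoint $0$. If the means are unbounded below, its right endpoint is $\eta(\mu)-\inf_u\eta(u)$.

**Theorem 2 (Exact formula).**

*(a) For two arms, put $s_0=\mathrm{KL}(\theta_2,\mu)/\Delta_2$. Then $(L,R)\in\mathcal F_\nu$ if and only if*

$$L\,\Lambda_\mu(s)+R\,(s_0-s)\ge1\qquad\text{for all }s\in[0,s_0]. \tag{5}$$

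*(b) A pair $(\ell,r)$ is achievable at every instance with best mean $\mu$ if and only if*

$$\ell\,\frac{\Lambda_\mu(as)}{\Lambda_\mu(s)}+r\,(1-a)\ge1\qquad\text{for all } s\in S_\mu,\ a\in[0,1]. \tag{6}$$

*Consequently,*

$$\frac1{P(\mu)}=\inf_{s\in S_\mu,\ a\in[0,1]}\Big\{1-a+\frac{\Lambda_\mu(as)}{\Lambda_\mu(s)}\Big\}. \tag{7}$$

The tradeoff is therefore governed by the lower tail of the best arm. It is severe when the cumulant generating function of that tail grows abruptly.

**Corollary 1 (Classification).**

*(a) In every family, $P(\mu)\ge4/3$. If the variance is nondecreasing on the means below $\mu$, then (6) is equivalent to (3). Moreover, $P(\mu)=4/3$ for all $\mu$ if and only if the variance is nondecreasing in the mean.*

*(b) We have $\sup_\mu P(\mu)<\infty$ if and only if*

$$\sup_\mu\ \sup_{s\in S_\mu}\ \frac{\Lambda_\mu(s)}{\Lambda_\mu(s/2)}<\infty .$$

To minimize a quantity $X$, we take $-X$ as the outcome. By part (a), the price is $4/3$ in both directions only when the variance is constant, that is, for Gaussian outcomes.

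**Proposition 2 (Examples).**

*(a) For Bernoulli outcomes, $P(\mu)=4/3$ when $\mu\le1/2$, and $P(1-\varepsilon)\sim\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ as $\varepsilon\to0$.*

*(b) For minimizing a Poisson or exponential variable, $P(\mu)=\infty$ for every $\mu$.*

*(c) For minimizing an inverse Gaussian variable with known shape, a positive pair $(\ell,r)$ is achievable at every instance if and only if $1/\ell+1/r\le1$.*

Thus the curve in (1), which is loose for Gaussian outcomes, is exactly the worst-case frontier for inverse Gaussian waiting times.

## 7 Generalization to arbitrary bounded outcomes

Let $f(y)=-\ln(1-y)-y$ on $[0,1)$. For $z\in(0,1)$, let $f_z$ agree with $f$ on $[0,z]$ and continue along its tangent line on $[z,\infty)$.

**Theorem 3 (Exact distribution-free price).** *In the bounded model, for every $\mu\in(0,1)$,*

$$\frac1{P(\mu)}=m(\mu):=\inf_{0<y<y'}\Big\{\Big(1-\frac y{y'}\Big)^2+\frac{f_\mu(y)}{f_\mu(y')}\Big\}. \tag{8}$$

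**Corollary 2.** *In the bounded model, $2<P(\mu)\le2/(1-\mu)$. As $\varepsilon\to0$,*

$$P(1-\varepsilon)\sim\Big(\frac43\Big)^{1/3}\Big(\varepsilon\ln\frac1\varepsilon\Big)^{-2/3}.$$

The two numerical bounds in Section 2 follow by taking $(y,y')=(0.7,1.1)$ and $(0.9,1.15)$ in (8).

In the hardest instances, the best arm is Bernoulli. Its rival almost always returns one value $x_0$ and occasionally returns $0$. For $\mu$ near $1$, the value $x_0$ lies just below $\mu$.

It takes many observations to rule out that the rival's mean is close to $x_0$, because its zeros might be bad luck. It takes far fewer to rule out a mean of $\mu$, because that would require outcomes that have never been seen. Minimal regret exploits this saving. But the saving is available only once the noisy best arm is known to exceed $x_0$, and that takes a long experiment.

## 8 Conclusion

The tradeoff between length and regret is milder than (1) suggests for Gaussian outcomes, and for every exponential family whose variance increases with the mean. It can be arbitrarily severe when arms are distinguished by rare bad outcomes. Formulas (7) and (8) measure this exactly. In the bounded model we determined the point of the worst-case frontier where the two ratios are equal. The rest of that frontier remains open.

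## References

Burnetas, A. N. and Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17.

Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics* 30.

Degenne, R., Nedelec, T., Calauzènes, C. and Perchet, V. (2019). Bridging the gap between regret minimization and best arm identification, with application to A/B tests. *AISTATS*.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.

Garivier, A., Kaufmann, E. and Lattimore, T. (2016). On explore-then-commit strategies. *NeurIPS*.

Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.

Jourdan, M., Degenne, R., Baudry, D., de Heide, R. and Kaufmann, E. (2022). Top two algorithms revisited. *NeurIPS*.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.

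Qin, C. and Russo, D. (2024). Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592.

Russo, D. (2020). Simple Bayesian algorithms for best-arm identification. *Operations Research* 68.

Yang, J., Tan, V. Y. F. and Jin, T. (2024). Best arm identification with minimal regret. arXiv:2409.18909.

Zhang, Q. and Ying, L. (2023). Fast and regret optimal best arm identification: Fundamental limits and low-complexity algorithms. *NeurIPS*.

Zhong, Z., Cheung, W. C. and Tan, V. Y. F. (2023). Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. *TMLR*.

## Outline of appendix

1. Appendix A proves the two reductions.
2. Appendix B proves the results for exponential families.
3. Appendix C proves the Gaussian results.
4. Appendix D proves the results for bounded outcomes.

## A Proofs for Section 4

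### A.1 Proof of Lemma 1

Condition (2) is equivalent to

$$N_1\mathrm{KL}(\nu_1,\nu_1')+N_j\mathrm{KL}(\nu_j,\nu_j')\ge1\quad\text{whenever }\operatorname{mean}(\nu_1')\le\operatorname{mean}(\nu_j'). \tag{9}$$

Clearly (9) implies (2). For the converse, use a point $u\in(\theta_j,\mu)$ lying weakly between the two means. If there is none, let $u\downarrow\theta_j$ or $u\uparrow\mu$. These limits also show that every coordinate of a design is positive.

*From policies to designs.* Let a consistent policy attain $(L,R)$, and let $T_i$ count the observations of arm $i$ before stopping. Along a subsequence, $\mathbb E_\nu[T_i]/\ln n\to N_i$ for all $i$. The vector $N$ has length at most $L$ and regret at most $R$.

Take $\nu_1',\nu_j'$ attaining $A(u),B_j(u)$, and leave the other arms unchanged. Slightly raise the largest mean among arms $2,\dots,k$, so that the resulting instance $\nu'$ has a unique best arm different from $1$. In the bounded model, do this by mixing in mass at $1$. The divergences increase by an arbitrarily small amount.

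Let $E$ be the event that more than $n/2$ individuals receive arm $1$. Consistency gives $\mathbb P_\nu(E^c)+\mathbb P_{\nu'}(E)\le n^{-1+o(1)}$. By the Bretagnolle–Huber inequality and the chain rule, the same sum is at least

$$\tfrac12\exp\Big(-\sum_i\mathbb E_\nu[T_i]\,\mathrm{KL}(\nu_i,\nu_i')\Big).$$

Let $n\to\infty$, and then let the perturbation vanish. This gives (2).

*From designs to policies.* Fix a design $N$ and $\delta>0$. Choose closed neighborhoods $U_i$ of $\nu_i$ so small that (9) holds with right side $1/(1+\delta)$ when each $\nu_i$ is replaced by any member of $U_i$.

In an exponential family we use intervals of means. They exist because the infimum of the left side of (9) is attained at the weighted average of the two means, and is therefore continuous in those means. In the bounded model we use weak neighborhoods. They exist by compactness and the joint lower semicontinuity of $\mathrm{KL}$.

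The policy observes each arm $i$ exactly $\lceil(1+\delta)N_i\ln n\rceil$ times. It deploys arm $1$ if every empirical mean, or in the bounded model every empirical law, lies in its neighborhood. Otherwise it takes $\lceil\ln^2n\rceil$ fresh observations of each arm and deploys the arm with the largest fresh mean.

On any instance, the second stage errs with probability $e^{-\Omega(\ln^2n)}$. If arm $1$ is not best, Chernoff's bound or Sanov's theorem shows that the first stage deploys it with probability at most $n^{-1+o(1)}$. So the policy is consistent. Under $\nu$, the second stage is reached with probability $n^{-\Omega(1)}$. The normalized length and regret therefore converge to $1+\delta$ times those of $N$.

*The formula for $R^*$.* Letting $u\uparrow\mu$ in (2) gives $N_j\ge1/B_j(\mu)$. Conversely, for $\max_{j\ne1}\theta_j<u<\mu$, monotonicity shows that

$$N_1=1/A(u),\qquad N_j=1/B_j(u) \tag{10}$$

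is a design. Let $u\uparrow\mu$. ∎

### A.2 Proof of Lemma 2

Let $L_j^*,R_j^*$ be the minima for $(\nu_1,\nu_j)$. Lemma 1 gives $R^*=\sum_jR_j^*$. Note that $\ell\ge1$.

Fix $\delta>0$. For each $j$, take a two-armed design $(M_j,N_j)$ with length at most $(1+\delta)\ell L_j^*$ and regret at most $(1+\delta)rR_j^*$. Take also a design $N^\circ$ for $\nu$ with length at most $(1+\delta)L^*$. Define

$$N_1'=\max\{N_1^\circ,\max_jM_j\},\qquad N_j'=\min\{N_j,N_j^\circ\}.$$

For each $j$, the pair $(N_1',N_j')$ dominates either $(M_j,N_j)$ or $(N_1^\circ,N_j^\circ)$. So $N'$ is a design, and its regret is at most $(1+\delta)rR^*$.

If $N_1'=N_1^\circ$, its length is at most $(1+\delta)L^*$. Otherwise $N_1'=M_i$ for some $i$, and

$$N_1'+N_i'\le(1+\delta)\ell L_i^*\le(1+\delta)\ell\,(N_1^\circ+N_i^\circ).$$

Adding $N_j'\le N_j^\circ$ for the other arms bounds the length by $(1+\delta)^2\ell L^*$. Let $\delta\to0$. ∎

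## B Proofs for Section 6

We write $\Lambda=\Lambda_\mu$.

### B.1 Proof of Theorem 2

Let $u$ be the mean whose canonical parameter is $\eta(\mu)-s$. As $u$ runs from $\mu$ to $\theta_2$, the variable $s$ runs from $0$ to $s_1=\eta(\mu)-\eta(\theta_2)$. The log-likelihood ratio of $\mu$ against $u$ is $s(y-\mu)+\Lambda(s)$. Taking its expectation under each arm gives

$$A(u)=\Lambda(s),\qquad B_2(u)=\mathrm{KL}(\theta_2,\mu)-s\Delta_2+\Lambda(s)=\Delta_2(s_0-s)+\Lambda(s).$$

Since $B_2$ vanishes at $s_1$, we have $s_0<s_1$. With $L=N_1+N_2$ and $R=\Delta_2N_2$, condition (2) reads

$$G(s):=L\Lambda(s)+R(s_0-s)\ge1\qquad\text{on }[0,s_1].$$

On $[0,s_0]$ the coefficients of $L$ and $R$ are nonnegative. So (5) is necessary by Lemma 1.

Conversely, assume (5). The function $G$ is convex.

- If $R\le L\Lambda'(s_0)$, then $G$ is nondecreasing beyond $s_0$, so $G\ge1$ on $[0,s_1]$.
- Otherwise, lower $R$ to $L\Lambda'(s_0)$. The new $G$ has its minimum at $s_0$, where it equals $L\Lambda(s_0)\ge1$.

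In both cases $R\le L\Lambda'(s_0)<L\Lambda'(s_1)=L\Delta_2$. So $N_2=R/\Delta_2$ and $N_1=L-N_2$ form a design. This proves (a).

The same argument shows $L^*=1/\Lambda(s_0)$, and Lemma 1 gives $R^*=1/s_0$. Thus (5) for $(\ell L^*,rR^*)$ is (6) at $s=s_0$. As $\theta_2$ varies, $s_0$ ranges over $S_\mu$. Lemma 2 now gives (b), and setting $\ell=r$ gives (7). ∎

### B.2 Proof of Corollary 1

(a) As $s\to0$, we have $\Lambda(as)/\Lambda(s)\to a^2$. So (6) implies

$$\ell a^2+r(1-a)\ge1\qquad\text{for all }a\in[0,1]. \tag{11}$$

Condition (11) is equivalent to (3). In one direction, use the identity

$$\frac{a^2}{4\beta(1-\beta)}+\frac{1-a}{\beta}-1=\frac{(a-2(1-\beta))^2}{4\beta(1-\beta)}.$$

In the other, (11) forces $\ell\ge1$ and $r>1$. If $r\ge2$, take $\beta=1/2$. If $r<2$, take $\beta=1/r$ and evaluate (11) at $a=2(1-\beta)$. Setting $\ell=r$ and $a=1/2$ in (11) gives $P(\mu)\ge4/3$.

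Suppose the variance is nondecreasing below $\mu$. Then $\Lambda''(s)=\psi''(\eta-s)$ is nonincreasing, and so is $\Lambda(s)/s^2=\int_0^1(1-x)\Lambda''(xs)\,dx$. Hence $\Lambda(as)/\Lambda(s)\ge a^2$, and (11) implies (6).

If the variance is not nondecreasing, then $\psi'''(\eta)<0$ for some $\eta$. At that parameter, $\Lambda(s)/s^2$ is strictly increasing near $0$. So $\Lambda(s/2)/\Lambda(s)<1/4$ for small $s$, and (7) gives $P(\mu)>4/3$.

(b) Suppose the doubling ratio is at most $C$. Treating $a\le1/2$ and $a\ge1/2$ separately in (7) gives $P(\mu)\le\max\{2,C\}$.

Conversely, suppose $P(\mu)\le p$ for an integer $p$, and put $a=1-1/(2p)$. Then (7) gives $\Lambda(as)\ge\Lambda(s)/(2p)$ on $S_\mu$. Since $a^{2p}<1/2$, iterating $2p$ times gives $\Lambda(s)/\Lambda(s/2)\le(2p)^{2p}$. ∎

### B.3 Proof of Proposition 2

Let $g(s)=e^s-1-s=s^2\int_0^1(1-x)e^{xs}\,dx$.

(a) The first claim follows from Corollary 1. For the second, let $\varepsilon\le1/2$ and $\lambda=\ln(1/\varepsilon)$. Then

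$$S_\mu=(0,\lambda/\mu),\qquad \Lambda''(s)=\frac{\mu\varepsilon e^s}{(\mu+\varepsilon e^s)^2}.$$

On $S_\mu$ we have $\varepsilon e^s\le\varepsilon^{-\varepsilon/\mu}\le2$. Hence $\varepsilon e^s/18\le\Lambda''(s)\le\varepsilon e^s$. It follows that $\Lambda(as)/\Lambda(s)$ is within a factor $18$ of $g(as)/g(s)$.

Taking $s=\lambda$ and $1-a=(\ln\lambda)/\lambda$ in (7) gives $1/P(\mu)\le(\ln\lambda+O(1))/\lambda$.

For the reverse bound, the integral formula gives $g(as)/g(s)\ge a^2e^{-(1-a)s}$. If $1-a\le\mu(\ln\lambda-2\ln\ln\lambda)/\lambda$, the ratio in (7) is therefore at least $a^2(\ln\lambda)^2/(18\lambda)$. Otherwise $1-a$ is itself at least $(1-o(1))(\ln\lambda)/\lambda$. So $1/P(\mu)\ge(1-o(1))(\ln\lambda)/\lambda$.

(b) In the Poisson case, $\Lambda$ is a multiple of $g$ and $S_\mu=(0,\infty)$. In the exponential case with rate $\eta$, we have $\Lambda(s)=-\ln(1-s/\eta)-s/\eta$ and $S_\mu=(0,\eta)$. In both cases, for each $a<1$, the ratio $\Lambda(as)/\Lambda(s)$ tends to $0$ at the right end of $S_\mu$. The infimum in (7) is zero.

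(c) After scaling, $\psi(\eta)=-\sqrt{2\eta}$ for $\eta>0$. Then $S_\mu=(0,\eta)$, and $\Lambda(\eta x)$ is proportional to $(1-\sqrt{1-x})^2$. Using $\sqrt{1-ax}\le\sqrt{1-a}+\sqrt{1-x}$, we get

$$\frac{\Lambda(a\eta x)}{\Lambda(\eta x)}=a^2\Big(\frac{1+\sqrt{1-x}}{1+\sqrt{1-ax}}\Big)^2\ge\frac{a^2}{(1+\sqrt{1-a})^2}=(1-\sqrt{1-a})^2,$$

with equality in the limit $x\to1$. With $v=\sqrt{1-a}$, condition (6) becomes $\ell(1-v)^2+rv^2\ge1$ on $[0,1]$. The minimum of the left side is $(1/\ell+1/r)^{-1}$. ∎

## C Proofs for Section 5

Theorem 1 is the constant-variance case of Theorem 2(b) and Corollary 1(a).

*Proof of Proposition 1.* For Gaussian outcomes, (2) says that $1/N_1+1/N_j\le\Delta_j^2/2$. Under equality, $N_j/N_1=1/(N_1\Delta_j^2/2-1)$. The sum of the squares of these ratios decreases from $\infty$ to $0$ as $N_1$ increases, so (4) has a unique positive solution.

Since $N_j\le N_1/\gamma$,

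$$\Delta_jN_j=\frac2{\Delta_j}\Big(1+\frac{N_j}{N_1}\Big)\le\frac{2}{\beta\Delta_j}.$$

Summing over $j$ proves the regret bound.

Put $Q=(\sum_{j\ne1}N_j^2)^{1/2}$ and $T=\sum_{j\ne1}N_j$, so that the length is $\gamma Q+T$. Let $N'$ be any design, with length $L'$. By Cauchy–Schwarz,

$$(Q+T)^2\le L'\sum_{j\ne1}N_j^2\Big(\frac1{N_1'}+\frac1{N_j'}\Big)\le L'\sum_{j\ne1}N_j^2\Big(\frac1{N_1}+\frac1{N_j}\Big)=L'\Big(\frac Q\gamma+T\Big).$$

Therefore

$$\frac{\gamma Q+T}{L'}\le1+\Big(\gamma+\frac1\gamma-2\Big)\frac{QT}{(Q+T)^2}\le\frac{(1+\gamma)^2}{4\gamma}=\frac1{4\beta(1-\beta)}.\qquad∎$$

## D Proofs for Section 7

We use the following facts from Honda and Takemura (2010). Let $X\in[0,1]$ have mean $\theta<1$. For $x\in(\theta,1)$, let $\Psi(x)$ be the least divergence from the law of $X$ to a law on $[0,1]$ with mean at least $x$. Then

$$\Psi(x)=\max_{0\le\sigma\le1/(1-x)}\mathbb E\ln\big(1+\sigma(x-X)\big). \tag{12}$$

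The maximizer $\sigma(x)$ equals $1/(1-x)$ if $\mathbb E[(1-x)/(1-X)]\le1$, and is interior otherwise. The function $\Psi$ is convex and differentiable, with $\Psi'=\sigma$ and $\Psi(\theta+)=0$. In particular, $\sigma$ is continuous. We set $\Psi(\theta)=0$.

For two arms, $B=B_2$ is the function $\Psi$ of arm $2$. Also $A(u)=\Psi(1-u)$ for the reflected outcome $1-X$ of arm $1$. Hence

$$B'(u)\le\frac1{1-u},\qquad -A'(u)\le\frac1u,\qquad A(u)\ge\mathrm{kl}(\mu,u). \tag{13}$$

Here $\mathrm{kl}$ is the Bernoulli divergence. The last inequality is data processing, and it is an equality when arm $1$ is Bernoulli.

Write $m=m(\mu)$ and $\varepsilon=1-\mu$. We first note that

$$\varepsilon/2\le m<1/2. \tag{14}$$

For the upper bound, take $y=\mu/2$ and $y'=\mu$ in (8), and use $f(y)=\sum_{i\ge2}y^i/i$. For the lower bound, $\min(x,\mu)\le f_\mu'(x)\le\min(x,\mu)/\varepsilon$ gives $f_\mu'(tx)\ge\varepsilon tf_\mu'(x)$ for $t\in[0,1]$. Hence $f_\mu(ty)\ge\varepsilon t^2f_\mu(y)$, and $(1-t)^2+\varepsilon t^2\ge\varepsilon/2$.

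### D.1 Lower bound in Theorem 3

Fix $0<y<y'$ and let $p\to0$. Arm $1$ is Bernoulli with mean $\mu$. Arm $2$ returns $0$ with probability $p$ and otherwise returns $x_0=\mu(1-py')/(1-p)$. Its mean is $\theta_2=\mu-p\mu y'$.

For $x\in(0,y']$, put $u_x=\theta_2+p\mu x$, so that $u_{y'}=\mu$. Then $u_x-x_0=-p\mu(1-x)+O(p^2)$, and (12) gives

$$\frac{B(u_x)}p\to\max_{0\le\sigma\le1/\varepsilon}\{\ln(1+\sigma\mu)-\sigma\mu(1-x)\}=f_\mu(x).$$

For $x<y'$ we also have $A(u_x)\sim cp^2(y'-x)^2$, where $c=\mu/(2\varepsilon)$. Using the design (10) at $u_x$, with $x$ arbitrarily small, shows that $L^*\le(1+o(1))/(cp^2y'^2)$.

Suppose $(P,P)$ is achievable. Apply Lemma 1 and (2) at $u_y$, with $R^*=\Delta_2/B(\mu)$. This gives

$$\frac1P\le L^*A(u_y)+\frac{B(u_y)}{B(\mu)}\le\Big(1-\frac y{y'}\Big)^2+\frac{f_\mu(y)}{f_\mu(y')}+o(1).$$

Hence $P(\mu)\ge1/m$. ∎

### D.2 Supporting lemmas

The first lemma says that no function $\Psi$ grows more abruptly than those of the two-point laws just used.

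**Lemma 3.** *Let $\theta\le u_0<z<1$ and $d=z-u_0$. Let $F$ be either $f_z$ or $f$. There is a point $y>0$ in the domain of $F$ such that*

$$\Psi(z)-\Psi(u_0)=\frac{d\,F(y)}{z\,y},\qquad \frac{\Psi(u_0+td)-\Psi(u_0)}{\Psi(z)-\Psi(u_0)}\ge\frac{F(ty)}{F(y)}\quad\text{for all }t\in[0,1].$$

*Proof.* We first show that, except at the single possible point where the two regimes in (12) meet,

$$(x-\theta)\,\sigma'(x)\le\sigma(x)\big(1+x\sigma(x)\big). \tag{15}$$

Where $\sigma=1/(1-x)$, we have $\sigma'=\sigma^2$, and (15) is immediate.

Where $\sigma$ is interior, put $Z=x-X$ and $q=1/(1+\sigma Z)$, which is bounded. The first-order condition is $\mathbb E[Zq]=0$. Since $\sigma Zq=1-q$, it implies $\mathbb Eq=1$. Implicit differentiation gives

$$\sigma'=\frac{\mathbb Eq^2}{\mathbb E[Z^2q^2]}=\frac{\sigma^2}{1-1/\mathbb Eq^2}.$$

The variables $Z$ and $q$ are orthogonal in $L^2$. Bessel's inequality for the constant function $1$ gives

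$$\frac{(\mathbb EZ)^2}{\mathbb EZ^2}+\frac1{\mathbb Eq^2}\le1 .$$

Hence $\sigma'\le\sigma^2\,\mathbb EZ^2/(x-\theta)^2$. Finally, because $Z\le x$,

$$x-\theta=\mathbb E[Z-Zq]=\sigma\,\mathbb E[Z^2q]\ge\frac{\sigma\,\mathbb EZ^2}{1+x\sigma}.$$

Together these prove (15).

On $(u_0,z]$, define $\omega=z\sigma/(1+z\sigma)$. Then $\omega\le z$ and $z\sigma=F'(\omega)$. By (15),

$$(\ln\omega)'=\frac{\sigma'}{\sigma(1+z\sigma)}\le\frac1{x-u_0}.$$

So $\omega(u_0+td)/t$ is nonincreasing in $t$.

Choose $y$ so that

$$\frac{F(y)}y=\int_0^1F'\big(\omega(u_0+td)\big)\,dt .$$

This is possible because $f(y)/y$ has range $(0,\infty)$, $f_z(y)/y$ has range $(0,z/(1-z))$, and $0<z\sigma(x)<z/(1-z)$ for $u_0<x<z$. This choice is the first claim.

The function $t\mapsto F'(\omega(u_0+td))-F'(ty)$ has integral zero over $[0,1]$. It can be positive only where $\omega(u_0+td)/t>y$. That set is an initial interval, and the function is nonnegative on it. So its integral over every $[0,t]$ is nonnegative, which is the second claim. ∎

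**Lemma 4.** *For $t\in[0,1]$ and $w\in(0,1)$,*

$$t^2-\frac{f(tw)}{f(w)}\le\frac{f(w)}{5w}.$$

*Proof.* We compare the power series in $w$ of $t^2f(w)-f(tw)$ and $f(w)^2/w$. Both start at $w^3$. For $j\ge3$, put $h_j=\sum_{i=2}^{j-1}1/i$. The two coefficients of $w^j$ are $(t^2-t^j)/j$ and $2h_j/(j+1)$. Maximizing each summand over $t$ gives

$$t^2-t^j=\sum_{i=2}^{j-1}t^i(1-t)\le\sum_{i=2}^{j-1}\frac1i\Big(1-\frac1{i+1}\Big)^{i+1}\le h_j\Big(1-\frac1j\Big)^j .$$

It remains to check that $(1-1/j)^j(1+1/j)\le2/5$. For $j=3,4,5$ the left side is below $0.396$. For $j\ge6$ it is at most $e^{-1+1/(2j)}\le e^{-11/12}<2/5$. ∎

### D.3 Upper bound in Theorem 3

By Lemma 2 we may take two arms. Let $u_0\in(\theta_2,\mu)$ be the point where $A$ and $B$ cross. Put

$$D=A(u_0)=B(u_0),\qquad K=B(\mu),\qquad \rho=D/K,\qquad d=\mu-u_0,\qquad v=1-u_0=\varepsilon+d .$$

Condition (2) at $u_0$ gives $L^*\ge1/D$, and $R^*=\Delta_2/K$. So it suffices to find a design with $N_1+N_2\le1/(mD)$ and $N_2\le1/(mK)$.

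If $\rho\ge1/2$, the design $(1/D,1/D)$ from (10) works, by (14). If $\rho<1/2$, take

$$N_1=\frac{1-\rho}{mD},\qquad N_2=\frac1{mK}.$$

This vector meets both bounds, and we must verify (2). For $u\le u_0$ we have $N_1A(u)\ge(1-\rho)/m\ge1$.

For $u=\mu-td$ with $t\in(0,1)$, put

$$a=\frac{A(u)}{D},\qquad b=\frac{B(u)-D}{K-D}.$$

Then (2) reads

$$(1-\rho)(a+b)+\rho\ge m. \tag{16}$$

Apply Lemma 3 to arm $2$ on $[u_0,\mu]$ with $F=f_\mu$. Together with the definition (8), it gives

$$b\ge\frac{f_\mu((1-t)y)}{f_\mu(y)}\ge m-t^2. \tag{17}$$

It remains to compare $a$ with $t^2$.

**Case 1: $v\le9\varepsilon$.** Apply Lemma 3 to the reflected arm $1$ on $[\varepsilon,v]$ with $F=f$. It yields $w\in(0,1)$ with

$$D=\frac{d\,f(w)}{v\,w},\qquad a\ge \frac{f(tw)}{f(w)}.$$

By (13), $K-D\le\ln(v/\varepsilon)$. The function $(1-1/x)/\ln x$ is decreasing for $x>1$ and exceeds $2/5$ at $x=9$. Using Lemma 4,

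$$\frac\rho{1-\rho}=\frac D{K-D}\ge\frac{1-\varepsilon/v}{\ln(v/\varepsilon)}\cdot\frac{f(w)}w\ge\frac25\cdot\frac{f(w)}w\ge2(t^2-a).$$

With (17), the left side of (16) is at least $(1-\rho)m+\rho/2$. This is at least $m$ by (14).

**Case 2: $v>9\varepsilon$.** Now $\varepsilon<1/9$ and $d>8\varepsilon$. Since $f_\mu(1)=\ln(1/\varepsilon)$, the choice $(y,y')=(2/3,1)$ in (8) gives

$$m\le\frac19+\frac{\ln3-2/3}{\ln9}<\frac13 .$$

We show below that $a\ge t^2$ for $t\le5/8$. For these $t$, (17) then gives $a+b\ge m$. For larger $t$, monotonicity of $A$ gives $a\ge25/64>m$. Either way (16) follows.

First, $u_0\ge4\mu/9$. Otherwise $u'=4\mu/9$ satisfies $A(u')<B(u')$. But by (13),

$$A(u')-B(u')\ge\mathrm{kl}(\mu,u')+\ln(1-u')=(1-\varepsilon)\ln\Big(\frac54+\varepsilon\Big)-\varepsilon\ln\frac1\varepsilon .$$

On $(0,1/9]$, the right side has derivative at most $4/5+1-\ln9<0$. At $\varepsilon=1/9$ it exceeds $0.02$. So it is positive, which is a contradiction.

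Next, put $\bar u=\mu-2td/3$. By (13) and Jensen's inequality,

$$A(u)\ge\int_0^{td}\frac{x\,dx}{(\mu-x)(\varepsilon+x)}\ge\frac{t^2d^2}{2\bar u\,(\varepsilon+2td/3)} .$$

Since $td\le5\mu/9<3\mu/4$, we have $\mu u\ge\bar u^2$. Hence $uu_0\ge\frac49\bar u^2$, and (13) gives

$$D-A(u)\le\ln\frac u{u_0}\le\frac{u-u_0}{\sqrt{uu_0}}\le\frac{3(1-t)d}{2\bar u}.$$

Dividing the two bounds, we obtain for $t\le5/8$

$$\frac{1-a}a\le\frac{(1-t)(3\varepsilon/d+2t)}{t^2}\le\frac{(1-t)(3/8+2t)}{t^2}\le\frac{1-t^2}{t^2}.$$

This is $a\ge t^2$, which completes the proof of Theorem 3. ∎

### D.4 Proof of Corollary 2

The first claim is (14). For the second, put $\lambda=\ln(1/\varepsilon)$ and $\delta=(\varepsilon\lambda/6)^{1/3}$. We must show that $m\sim3\delta^2$.

Take $y=1-\delta/\lambda$ and $y'=1+\delta$ in (8). Then $f_\mu(y)\le\ln(\lambda/\delta)\sim\lambda/3$ and $f_\mu(y')\ge\mu\delta/\varepsilon$. So

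$$m\le(1+o(1))\Big(\delta^2+\frac{\varepsilon\lambda}{3\delta}\Big)=(3+o(1))\delta^2 .$$

Conversely, take any $0<y<y'$. Put $x=1-y/y'$ and $\xi=f_\mu(y)/f_\mu(y')$. We may assume $x^2+\xi\le4\delta^2$, so that $x\le2\delta$.

Suppose $y<1-4\delta$. For small $\varepsilon$, this gives $y\le\mu$, $y'\le2y$ and $1-y'\ge(1-y)/2$. Hence $f'(ty')\le4f'(ty)$ for $t\in[0,1]$, and $f_\mu(y')\le f(y')\le8f(y)$. This contradicts $\xi\le4\delta^2$.

So $y\ge1-4\delta$. Since $f_\mu(y)/y$ is increasing, it is at least $f(1-4\delta)\sim\lambda/3$. Since $f_\mu'\le1/\varepsilon$,

$$\frac\xi{1-\xi}=\frac{f_\mu(y)}{f_\mu(y')-f_\mu(y)}\ge\frac{\varepsilon(1-x)}x\cdot\frac{f_\mu(y)}y\ge(1-o(1))\frac{\varepsilon\lambda}{3x}.$$

Therefore $x^2+\xi\ge(1-o(1))(x^2+2\delta^3/x)\ge(3-o(1))\delta^2$, uniformly in $y$ and $y'$. ∎
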